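# A Short Regret Proof for Confounded Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *confounded linear contextual bandit*, the reward is a linear treatment effect plus an unknown baseline that does not depend on the action. Anonymous (2027) showed that the Thompson sampling algorithm INF-TS has expected regret $\tilde O(d\sqrt{T\log N})$, with dimension $d$, horizon $T$ and $N$ actions. We give a short, self-contained proof for the same algorithm and tuning, and recover the stated constants. One stopped Gaussian integral controls the noise and the confounder together. The expected regret of a round is a value of a nonnegative function, which Markov's inequality then bounds. The proof needs no matrix concentration, no saturated arms and no imported self-normalized inequality. It also covers adaptive confounders and dispenses with the context-action variation assumption.

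## 1 Introduction

The reward observed by a recommender often depends more on the user than on the recommendation. A standard remedy is to regress rewards on *centered* features, obtained by subtracting the mean feature under the current policy (Greenewald et al., 2017; Krishnamurthy et al., 2018). INF-TS (Anonymous, 2027) combines this regression with a fitted baseline and Thompson sampling (TS).

The main theorem of that paper, its Theorem 3.2, bounds the regret of INF-TS. The proof uses two self-normalized inequalities, a uniform comparison of two covariance matrices, the matrix Bernstein inequality, and a division of the arms into saturated and unsaturated ones. We ask how much of this is needed once the centering is used throughout the analysis.

**Our contributions.** We prove the theorem in two steps. Both rest on the identity $\mathbb E_t[z_t]=0$, where $z_t$ is the centered feature of the chosen action.

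*Estimation.* Consider the Gaussian mixture used for unconfounded ridge regression. While the estimate lies in its confidence ellipsoid, the expected growth factor of this mixture, given the action, is at most one plus a linear function of $z_t$. The linear term averages to zero, so the stopped mixture is a supermartingale despite the confounder.

*Regret.* Let $f_t(v)$ be the largest score of a centered feature under the parameter $v$. Centering makes $f_t$ nonnegative and makes $f_t(\theta)$ equal to the expected regret of round $t$. Markov's inequality, applied to the sampled score $f_t(\tilde\theta_t)$, bounds this regret.

These steps give a sharper bound under weaker assumptions (Theorem 3.1). The original inequality follows by arithmetic (Corollary 3.2).

## 2 Preliminaries

In round $t\in[T]$ the learner sees a context $x_t\in\mathbb R^{d_x}$ and actions $\mathcal A_t=\{a_t^1,\dots,a_t^N\}\subset\mathbb R^{d_a}$. It picks $a_t\in\mathcal A_t$ and observes

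$$r_t=x_t^\top\boldsymbol\Theta a_t+\phi_t+\varepsilon_t. \tag{1}$$

Put $d=d_xd_a$ and $\theta=\mathrm{vec}(\boldsymbol\Theta)$, so that $x^\top\boldsymbol\Theta a=\langle a\otimes x,\theta\rangle$. The $\sigma$-algebra $\mathcal F_t$ contains all earlier rounds together with $x_t$, $\mathcal A_t$ and the unobserved confounder $\phi_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it. The model of Anonymous (2027) is the case $\phi_t=\phi(x_t)$.

**Assumption 2.1** (Sub-Gaussian noise). For all $s\in\mathbb R$, $\mathbb E[e^{s\varepsilon_t}\mid\mathcal F_t,a_t]\le e^{s^2\sigma^2/2}$.

This conditional form is the one used in the original proof.

**Assumption 2.2** (Boundedness). The vectors $\theta$, $x_t$ and $a_t^j$ have Euclidean norm at most $1$, and $|x_t^\top\boldsymbol\Theta a_t^j+\phi_t|\le M$ for all $t$ and $j$.

Let $a_t^*$ be an action of highest mean reward. The regret is

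$$\mathrm{Regret}_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=x_t^\top\boldsymbol\Theta(a_t^*-a_t)\in[0,\,2\min\{M,1\}]. \tag{2}$$

### 2.1 Related works

The closest analyses concern *semiparametric bandits*. Krishnamurthy et al. (2018) control the centered ridge estimator by a self-normalized inequality involving the predictable covariance of the features. They then compare that matrix with the observed Gram matrix in every direction. Anonymous (2027) follows this route and adds the saturated-arm argument of Agrawal & Goyal (2013). Kim & Paik (2019) analyze TS with centered features and avoid the matrix comparison, but only by putting the predictable covariance into the estimator. They use three self-normalized bounds and also follow Agrawal & Goyal. In our proof the predictable covariance never appears.

For *unconfounded randomized exploration*, Abeille & Lazaric (2017) replaced saturated arms by an argument about the support function of the action set. Lee & Oh (2024) shortened it with Markov's inequality, and we borrow both ideas. Their general theorem requires a concentration event for the sampled parameter and yields $\tilde O(d^{3/2}\sqrt T)$ for TS. With centered features we need neither that event nor the usual split into optimism and prediction errors. Kitamura et al. (2026) obtain a short analysis by modifying the sampler. Like them, we bound the perturbation through its second moment.

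Our *concentration argument* starts from the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Stopping when the estimate leaves its confidence set is an idea of Dani et al. (2008). Bounds of the form $e^{x-cx^2}\le1+x$ are standard (Cesa-Bianchi et al., 2007; Fan et al., 2015). Bernstein-type self-normalized inequalities have been obtained by truncated mixtures (Faury et al., 2020), covering (Whitehouse et al., 2023) and variational arguments (Chugg & Ramdas, 2025). Closest in spirit, Janz (2026) verifies one step at a time that a log-determinant potential is a supermartingale, for bounded increments normalized by their predictable covariance. To our knowledge, the new ingredient here is the scalar Lemma C.2. It lets the ordinary mixture, with the observed Gram matrix, absorb the confounder and the unbounded noise at once.

## 3 Learning with centered features

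### 3.1 The orthogonalized estimator

Let $e_t=\mathbb E_t[a_t]$ be the exact mean action of the policy, and let $z_t=(a_t-e_t)\otimes x_t$. Then

$$\mathbb E_t[z_t]=0,\qquad \|z_t\|_2\le2. \tag{3}$$

Let $\hat\mu_t(x_t)$ be any $\mathcal F_t$-measurable prediction of the reward. As in the original analysis, it is clipped to $[-M,M]$. For $\lambda>0$ define

$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}z_s\big(r_s-\hat\mu_s(x_s)\big).$$

By (1), the residual reward is

$$r_t-\hat\mu_t(x_t)=\langle z_t,\theta\rangle+\xi_t+\varepsilon_t,\qquad \xi_t:=x_t^\top\boldsymbol\Theta e_t+\phi_t-\hat\mu_t(x_t). \tag{4}$$

The bias $\xi_t$ is $\mathcal F_t$-measurable and satisfies $|\xi_t|\le2M$.

### 3.2 The algorithm

**Algorithm 1** (INF-TS; Anonymous, 2027). Given $T_0$, $\lambda$ and $\nu$, do the following in round $t$.

1. If $t\le T_0$, choose $a_t$ uniformly from $\mathcal A_t$.
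2. Otherwise draw $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\nu^2V_t^{-1})$ and choose $a_t\in\arg\max_{a\in\mathcal A_t}\langle a\otimes x_t,\tilde\theta_t\rangle$, breaking ties by a fixed rule.
3. Observe $r_t$, compute $e_t$ and $z_t$, and form $V_{t+1}$ and $\hat\theta_{t+1}$.

### 3.3 Regret upper bound

We keep the original tuning, with its confidence parameter set to $\delta=1/T$ as in the original proof:

$$\begin{aligned}
\lambda&\ge36d\log(9T)+32\log(8T),\\
c_1&=\sqrt\lambda+\sigma\sqrt{d\log(\lambda+T/d)+2\log(4T)}+2M\sqrt{2\log(4T)+\tfrac d2\log(1+5T/d)}.
\end{aligned} \tag{5}$$

Write $L=d\log\big(1+\frac{4T}{\lambda d}\big)$. The proof shows that $\|\hat\theta_t-\theta\|_{V_t}\le\sqrt5\,\nu$ in all rounds, except with probability at most $1/(2\sqrt T)$. It then bounds the regret of each round in which this inequality holds.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\lambda$ satisfy (5), and let $\nu\ge c_1$. For every $T\ge1$ and $0\le T_0\le T$, INF-TS satisfies*

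$$\mathbb E[\mathrm{Regret}_T]\le81\,\nu\sqrt{2TL\log(eN)}+\sqrt T+2\min\{M,1\}\,T_0. \tag{6}$$

For $\nu=c_1$ and $\lambda,T_0=O(d\log T)$, this is $\tilde O(d\sqrt{T\log N})$. The case $T_0=0$ gives the cold-start result of Anonymous (2027, Corollary 3.3). The proof is in Appendix C.

The explicit inequality in the original theorem also follows. Its denominator is positive when $T\ge20$, and its factor $\log(T/d)$ is positive when $T>d$.

**Corollary 3.2** (Theorem 3.2 of Anonymous, 2027). *In Theorem 3.1, let $\nu=c_1$, $T\ge20$, $T>d$, and $T_0\le Cd\log T$ for a constant $C$. Then*

$$\mathbb E[\mathrm{Regret}_T]\le\frac{3\big(c_1+\nu\sqrt{2\log(NT)}\big)}{1/(4e\sqrt\pi)-1/T}\sqrt{2dT\log(T/d)}+(T_0+2)M \tag{7}$$

*whenever $C\le480^2\,d\log(T/d)$. Thus (7) holds for all such $T$ if $C\le10^5$, and for all sufficiently large $T$ for any other $C$.*

The condition on $C$ makes the original hypothesis $T_0=O(d\log T)$ explicit, and some such condition is necessary. Take $d=1$, $x_t=\boldsymbol\Theta=M=1$, $\phi_t=0$ and $\mathcal A_t=\{1,-\frac12,-1\}$. A uniform round then costs $7M/6$ on average. With the smallest admissible $\lambda$, (7) therefore fails for $T_0=T$ when $T$ is large.

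## A Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|v\|_A=\sqrt{v^\top Av}$. The Kronecker product is $\otimes$. The standard normal upper tail is $\bar\Phi$, and $\bar{\mathcal E}$ is the complement of an event $\mathcal E$.

## B Conclusion

Centering was introduced to remove the bias caused by the confounder, but it also shortens both halves of the regret analysis. It cancels the drift of the Gaussian mixture, and it turns the expected regret into a value of a nonnegative function. We have treated only the upper bound of Anonymous (2027). The gap of order $\sqrt d$ to the lower bound in that paper is unchanged.

## C Deferred proofs of the regret upper bound

For a radius $\beta>0$, chosen in Appendix C.3, write

$$R_t=\|\hat\theta_t-\theta\|_{V_t},\qquad \mathcal E_t=\{R_t\le\beta\}\in\mathcal F_t,\qquad w_t=\|z_t\|_{V_t^{-1}}^2.$$

### C.1 Bounding the probability of leaving the ellipsoid

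**Lemma C.1.** *Let $\lambda,\beta>0$ and $\kappa=\sigma+2M+2\beta/\sqrt\lambda$. Then*

$$\mathbb P\Big(\max_{t\le T}R_t>\beta\Big)\le\exp\Big(\frac L2-\frac{\beta^2-\lambda}{2\kappa^2}\Big).$$

We use the following scalar inequality, proved in Appendix D.

**Lemma C.2.** *Let $\sigma\ge0$ and $\xi,u\in\mathbb R$ satisfy $\sigma+|\xi|+|u|\le1$. Let $\mathbb Ee^{s\varepsilon}\le e^{s^2\sigma^2/2}$ for all real $s$, and let $y\sim\mathcal N(u,w)$ be independent of $\varepsilon$, where $w\ge0$ is arbitrary. Then*

$$\mathbb E\,e^{(\xi+\varepsilon)y-y^2/2}\le1+\xi u.$$

*Proof of Lemma C.1.* Put $S_t=V_t(\hat\theta_t-\theta)$. By (4), $S_{t+1}=S_t+(\xi_t+\varepsilon_t)z_t$. Define

$$Z_t=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_{\mathbb R^d}\exp\Big(\frac{\langle v,S_t\rangle}\kappa-\frac{\|v\|_{V_t}^2}2\Big)\,dv=\sqrt{\frac{\lambda^d}{\det V_t}}\;e^{R_t^2/(2\kappa^2)}.$$

The integrand is proportional to the density of $\mathcal N\big((\hat\theta_t-\theta)/\kappa,\,V_t^{-1}\big)$. Passing from $t$ to $t+1$ multiplies it by $e^{(\xi_t+\varepsilon_t)y/\kappa-y^2/2}$, where $y=\langle z_t,v\rangle$. Hence, with $u_t=\langle z_t,\hat\theta_t-\theta\rangle$,

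$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{y\sim\mathcal N(u_t/\kappa,\,w_t)}\,e^{(\xi_t+\varepsilon_t)y/\kappa-y^2/2}.$$

On $\mathcal E_t$ we have $|u_t|\le\beta\sqrt{w_t}\le2\beta/\sqrt\lambda$, and so $\sigma+|\xi_t|+|u_t|\le\kappa$. Apply Lemma C.2 conditionally on $\mathcal F_t$ and $a_t$, with parameters $(\sigma,\xi_t,u_t)/\kappa$. Averaging over $a_t$ and using (3) gives

$$\mathbb E_t\Big[\frac{Z_{t+1}}{Z_t}\Big]\le1+\frac{\xi_t\,\mathbb E_t[u_t]}{\kappa^2}=1\qquad\text{on }\mathcal E_t.$$

Let $\tau$ be the first $t\le T$ with $R_t>\beta$, and let $\tau=T$ if there is none. Then $Z_{t\wedge\tau}$ is a nonnegative supermartingale. Since $R_1^2=\lambda\|\theta\|_2^2\le\lambda$, we get $\mathbb EZ_\tau\le Z_1\le e^{\lambda/(2\kappa^2)}$.

If $\max_{t\le T}R_t>\beta$, then $Z_\tau\ge e^{\beta^2/(2\kappa^2)-L/2}$, because $\det V_\tau\le\lambda^de^L$ (Lemma E.1). Markov's inequality finishes the proof. ∎

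### C.2 Bounding the regret of one round

**Lemma C.3.** *For $t>T_0$, on $\mathcal E_t$,*

$$\bar\Phi(\beta/\nu)\,\mathbb E_t[\Delta_t]\le\nu\sqrt{2\log(eN)\,\mathbb E_t[w_t]}.$$

*Proof.* Condition on $\mathcal F_t$. Let $z_t^j=(a_t^j-e_t)\otimes x_t$ and $f_t(v)=\max_j\langle z_t^j,v\rangle$. By (3), the origin is a convex combination of the $z_t^j$, so $f_t\ge0$. By (3) and the rule for choosing $a_t$,

$$f_t(\theta)=\mathbb E_t[\Delta_t],\qquad f_t(\tilde\theta_t)=\langle z_t,\tilde\theta_t\rangle.$$

Write $\langle z_t^j,\tilde\theta_t-\hat\theta_t\rangle=\nu\|z_t^j\|_{V_t^{-1}}G_j$, where each $G_j$ is standard normal. If $z_t^j=0$, any standard normal will do. Let $k$ be the index of $a_t^*$. When $G_k\ge\beta/\nu$, the bound $R_t\le\beta$ gives

$$f_t(\tilde\theta_t)\ge\langle z_t^k,\hat\theta_t\rangle+\beta\|z_t^k\|_{V_t^{-1}}\ge\langle z_t^k,\theta\rangle=f_t(\theta).$$

Put $G=\max\{0,G_1,\dots,G_N\}$. Markov's inequality, then (3), then Cauchy–Schwarz yield

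$$\bar\Phi(\beta/\nu)\,f_t(\theta)\le\mathbb E_t[f_t(\tilde\theta_t)]=\mathbb E_t\langle z_t,\tilde\theta_t-\hat\theta_t\rangle\le\nu\,\mathbb E_t[\sqrt{w_t}\,G]\le\nu\sqrt{\mathbb E_t[w_t]\,\mathbb E_t[G^2]}.$$

Finally, a union bound gives $\mathbb E_t[G^2]\le\int_0^\infty\min\{1,Ne^{-s/2}\}\,ds=2\log(eN)$. ∎

### C.3 Putting the two bounds together

*Proof of Theorem 3.1.* Take $\beta=\sqrt5\,\nu$ and $H=L+\log(4T)$. Comparing with (5) term by term shows that

$$\lambda\ge32H,\qquad \nu\ge\sqrt\lambda+(\sigma+2M)\sqrt{H/2}.$$

Since $\sqrt2+\sqrt{5/8}<\sqrt5$, the constant $\kappa$ of Lemma C.1 satisfies

$$\kappa\sqrt H\le\sqrt2\,(\nu-\sqrt\lambda)+\sqrt{5/8}\,\nu\le\beta-\sqrt\lambda\le\sqrt{\beta^2-\lambda}.$$

That lemma therefore gives $\mathbb P(\bar{\mathcal E}_t)\le e^{(L-H)/2}=1/(2\sqrt T)$ for every $t$.

By (2), the rounds in which $\mathcal E_t$ fails contribute at most $\sqrt T$ to the expected regret. The first $T_0$ rounds contribute at most $2\min\{M,1\}T_0$. For the other rounds, use Lemma C.3 with $\bar\Phi(\sqrt5)=0.01267\ldots>1/79$, followed by Cauchy–Schwarz and Lemma E.1:

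$$\sum_{t>T_0}\mathbb E[\Delta_t\mathbb 1_{\mathcal E_t}]\le79\,\nu\sqrt{2\log(eN)\,T\,\mathbb E\sum_{t\le T}w_t}\le79\,\nu\sqrt{2\log(eN)\,T\,(1+4/\lambda)L}.$$

By (5), $\lambda\ge145$, so $79\sqrt{1+4/\lambda}<81$. Adding the three contributions proves (6). ∎

### C.4 Deferred proof of Corollary 3.2

*Proof.* Put $L'=d\log(T/d)$. Since $T\ge d+1$, we have $L'\ge\log2$, and so $480^2L'>10^5$. Since also $\lambda\ge4(d+1)$,

$$1+\frac{4T}{\lambda d}\le\frac T{d+1}+\frac T{d(d+1)}=\frac Td,$$

which gives $L\le L'$. As $12e\sqrt{2\pi}>81$ and $T\ge e$, the right side of (7) is at least

$$81\,\nu\sqrt{2TL\log(eN)}+81\,\nu\sqrt{TL'}+MT_0.$$

By (6) and $2\min\{M,1\}\le M+1$, it suffices to show that $\sqrt T+T_0\le81\nu\sqrt{TL'}$. We have $\nu^2\ge36d\log T$, so $\sqrt T\le\nu\sqrt{TL'}$. Using also $T_0\le T$ and $C\le480^2L'$,

$$T_0\le\sqrt{T\cdot Cd\log T}\le\frac\nu6\sqrt{CT}\le80\,\nu\sqrt{TL'}.\qquad∎$$

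## D Deferred proof of the technical lemma

*Proof of Lemma C.2.* Put $c=1-\sigma^2\in[0,1]$. Then $(|\xi|+|u|)^2\le(1-\sigma)^2\le c$. Integrate out $\varepsilon$, and then use the symmetry of $h=y-u$:

$$\mathbb E\,e^{(\xi+\varepsilon)y-y^2/2}\le\mathbb E\,e^{\xi y-cy^2/2}=e^{\xi u-cu^2/2}\,\mathbb E\Big[e^{-ch^2/2}\cosh\big((\xi-cu)h\big)\Big]\le e^{\xi u-cu^2/2}.$$

The last step uses $\cosh s\le e^{s^2/2}$ and $(\xi-cu)^2\le c$.

Now put $x=\xi u$. Then $|x|\le1/4$ and $\xi^2\le c-|x|\le c(1-|x|)$. The series for the logarithm gives

$$x-\log(1+x)\le\frac{x^2}{2(1-|x|)}\le\frac{cu^2}2.$$

Hence $e^{\xi u-cu^2/2}\le1+\xi u$. ∎

## E Helper lemma

The following determinant bounds are standard (Abbasi-Yadkori et al., 2011). We include their proof.

**Lemma E.1.** *For all $t\le T+1$, $\det V_t\le\lambda^de^L$. Moreover, $\sum_{t\le T}w_t\le(1+4/\lambda)L$.*

*Proof.* By (3), $\operatorname{tr}V_t\le\lambda d+4T$. The AM–GM inequality for the eigenvalues gives the first claim.

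Next, $\det V_{t+1}=(1+w_t)\det V_t$, so $\sum_{t\le T}\log(1+w_t)\le L$. The second claim follows from $w_t\le(1+w_t)\log(1+w_t)$ and $w_t\le4/\lambda$. ∎
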